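\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The dimension of the equilibrium set\\ in side-by-side first-price auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge2$ imperfect bidders who enter a first-price auction for the same buyer. They share one value, and their bids are multiplied by independent noises. The CDFs of the noises and of the outside competition are continuously differentiable and log-concave, and the competition has a positive density. Let $k<\infty$ be the ratio of the value to the bid that a lone agent would place. We prove that every equilibrium is determined by $d=\min\{n-1,\lceil k\rceil-2\}$ of its bids. For every $n$ and every $k>2$, we construct a smooth instance whose equilibrium set has dimension exactly $d$. Heymann's two-bidder uniqueness theorem thus extends to any number of bidders when $k\le2$, and has counterexamples for every $k>2$. When the reverse hazard rates are Lipschitz, the whole equilibrium set can be approximated in polynomial time with exponent $O(k)$. Under the exponential time hypothesis, this exponent cannot be lowered to $o(k)$, even for a gap version of the uniqueness question.
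\end{abstract}

\section{Context}

An advertiser gives the same campaign to several bidding agents. The agents meet in the same first-price auctions, and each of them adjusts to the noisy bids of the others. To forecast its spending, the advertiser needs to know where these adjustments can come to rest. If there are several resting points, it needs to know how large their set is, and whether that set grows with each agent it hires.

Heymann~\cite{heymann} introduced a model of this \emph{side-by-side bidding} for two agents. He states that, when the CDFs of the noises and of the outside competition are log-concave, best-response iterations converge to a unique equilibrium, which makes the model easy to solve numerically. The proof uses the monotonicity of best responses. This property holds for lognormal noise, his leading example, but it does not follow from log-concavity.

In this note, we determine how much of the uniqueness statement log-concavity does give, for any number $n$ of agents. The answer depends on the \emph{markup} $k$, the ratio of the value to the bid of an agent working alone. Among continuously differentiable instances, the largest possible dimension of the equilibrium set is
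\[
d=\min\{n-1,\ \lceil k\rceil-2\}.
\]
The equilibrium is unique when $k\le2$. Curves of equilibria become possible when $k>2$, surfaces when $k>3$, and so on. For a given markup, the dimension stays bounded however many agents are hired and however different their noises are. The markup also governs computation. Under a Lipschitz assumption, we approximate all equilibria in polynomial time with exponent $O(k)$, and this order is optimal under the exponential time hypothesis (ETH).

Related uniqueness results for price competition rest on strategic complementarities, together with a dominant diagonal or a scaling property~\cite{mr,quint,hj}. Our examples lack complementarities. They resemble public good games in which only the sum of the contributions is determined~\cite{bkd}. Hardness results for first-price auctions such as~\cite{frghlp,cccps} concern bidders with private values, whereas the agents here have a single known value. We know of no earlier bound on the dimension of the equilibrium set in this model.

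As for the tools, we compare two profiles at the bidders whose bids have changed by the most extreme factors, an idea taken from the uniqueness proofs of~\cite{heymann,hj}. We combine it with Dobrushin's oscillation bound for stochastic matrices~\cite{dobrushin}. The main new step is Lemma~\ref{lem:rows}: because the value is shared, all agents except the few lowest face nearly the same marginal competition. The algorithm uses gradient steps in place of best responses, as in~\cite{hj}. The lower bound follows Gilboa and Zemel~\cite{gz} in turning a clique into a second equilibrium.

\section{Model}

There are $n\ge2$ bidders with the same value $v>0$. Bidder $i$ aims at a bid $b_i$ and submits $b_i\varepsilon_i$, where the noises $\varepsilon_i$ are independent with CDFs $N_i$. The highest outside bid has CDF $Q$. As in~\cite{heymann}, which treats $n=2$, bidder $i$ chooses $b_i$ to maximize
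\[
\pi_i(b)=(v-b_i)\,Q(b_i)\prod_{j\ne i}N_j(b_i/b_j).
\]
Throughout, $Q$ on $(0,v]$ and each $N_j$ on $(0,\infty)$ are positive, continuously differentiable and log-concave, and $Q'>0$ on $(0,v]$. The reverse hazard rates
\[
q=Q'/Q>0,\qquad r_j=N_j'/N_j\ge0
\]
are therefore continuous and non-increasing. We specify instances through these rates. A rate $r$ that is integrable at infinity defines the CDF $t\mapsto\exp(-\int_t^\infty r)$.

The \emph{stand-alone bid} $\underline b$ is the maximizer of $(v-t)Q(t)$. We assume $\underline b>0$, which is automatic when $Q(0)=0$. The \emph{markup} is $k=v/\underline b>1$. For example, $Q(t)=(t/v)^a$ gives $k=1+1/a$. We set
\[
d=\min\{n-1,\lceil k\rceil-2\},\qquad \mu=\frac1{k-1}.
\]

The function $\log\pi_i$ is strictly concave in $b_i$. Its derivative, multiplied by $v-b_i$, is
\begin{equation}\label{eq:D}
D_i(b)=(v-b_i)\Big(q(b_i)+\sum_{j\ne i}\frac{r_j(b_i/b_j)}{b_j}\Big)-1 .
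\end{equation}
We put $D_i(b)=-1$ when $b_i\ge v$. The (pure) equilibria are the common zeros of the $D_i$. The function $(v-t)q(t)$ is strictly decreasing and equals $1$ at $\underline b$. Hence best responses lie in $[\underline b,v)$, an equilibrium exists by Brouwer's theorem, and every equilibrium satisfies
\begin{equation}\label{eq:mu}
\frac{b_i}{v-b_i}\ge\mu\qquad\text{for all }i .
\end{equation}

To an equilibrium $b$ we attach the numbers
\[
P_{i0}=(v-b_i)q(b_i),\qquad P_{ii}=0,\qquad P_{ij}=(v-b_i)\frac{r_j(b_i/b_j)}{b_j}\quad(j\ne0,i).
\]
By~\eqref{eq:D}, each row $P_i=(P_{i0},\dots,P_{in})$ is a probability vector, and $P_{i0}>0$. The row describes whom bidder $i$ overtakes by bidding slightly more, with index $0$ standing for the outside competition. We write $P_iu=\sum_{j=0}^nP_{ij}u_j$.

\section{Dimension of the equilibrium set}

We begin with the upper bound: \textbf{an equilibrium is determined by $d$ of its bids}.

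\begin{theorem}\label{th:upper}
For every equilibrium $b$, there is a set $S$ of $d$ bidders, chosen among the $d+1$ lowest, such that every equilibrium $b'$ satisfies
\begin{equation}\label{eq:lip}
\max_{1\le j\le n}\Big|\frac{b_j}{b'_j}-1\Big|\le(k-1)\max_{j\in S}\Big|\frac{b_j}{b'_j}-1\Big| ,
\end{equation}
where an empty maximum is $0$. Consequently, the equilibrium set has Hausdorff dimension at most $d$, and it is a single point if $k\le2$.
\end{theorem}

\begin{proof}
Number the bidders so that $b_1\le\dots\le b_n$. We first choose $S$ so that
\begin{equation}\label{eq:free}
P_{li}<\mu\qquad\text{for all bidders }i<l\text{ outside }S .
\end{equation}
If $d=n-1$, take $S=\{1,\dots,n-1\}$, and there is nothing to check. Otherwise $n\ge d+2$ and $1/(d+1)\le\mu$. The row $P_{d+2}$ sums to $1$ and $P_{d+2,0}>0$, so some $a\in\{1,\dots,d+1\}$ has $P_{d+2,a}<\mu$. Take $S=\{1,\dots,d+1\}\setminus\{a\}$. Then~\eqref{eq:free} follows from Lemma~\ref{lem:rows}(a) when $i=a$, and from Lemma~\ref{lem:rows}(c) when $i\ge d+2$.

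Let $u_0=0$ and $u_j=b_j/b_j'-1$. Set
\[
M=\max u\ge0,\qquad m=-\min u\ge0,\qquad \sigma=\max_{j\in S}|u_j| .
\]
If $M>\sigma$, then $M=u_l$ for a bidder $l\notin S$. Since $D_l(b')=0$, Lemma~\ref{lem:compare} and~\eqref{eq:mu} for $b'$ give
\begin{equation}\label{eq:top}
P_lu\le\frac{v-b_l}{v-b_l'}-1=-\frac{b_l'}{v-b_l'}\,M\le-\mu M .
\end{equation}
In the same way, if $m>\sigma$, then $u_i=-m$ for a bidder $i\notin S$, and
\begin{equation}\label{eq:bottom}
P_iu\ge\mu m .
\end{equation}
If both cases occurred, we would have $i\ne l$ and $P_iu-P_lu\ge\mu(M+m)$. This contradicts Lemma~\ref{lem:rows}(b) and~\eqref{eq:free}.

If only $M>\sigma$ occurs, then~\eqref{eq:top} gives $\mu M\le-P_lu\le m\le\sigma$. If only $m>\sigma$ occurs, then~\eqref{eq:bottom} gives $\mu m\le M\le\sigma$. In all cases, $\max\{M,m\}\le\max\{1,k-1\}\,\sigma$. This is~\eqref{eq:lip}, because $S$ is empty and $\sigma=0$ when $k\le2$.

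Finally, all bids lie in $[\underline b,v]$. By~\eqref{eq:lip}, the equilibria that are assigned the same set $S$ form a Lipschitz graph over a subset of $\mathbb R^d$. There are finitely many sets $S$, so the dimension is at most $d$.
\end{proof}

The proof uses the equations $D_j(b')=0$ only for $j\notin S$. So if the buyer fixes the bids of the $d$ agents in $S$ at their values in $b$, the game among the remaining agents has exactly one equilibrium. Differentiability of the noise CDFs cannot be dropped: the example of~\cite[Lemma 3]{heymann} has $k=2$, a kink in the noise CDF, and a segment of equilibria.

\medskip
We now show that \textbf{the bound is attained for every number of bidders and every markup}. Only $k>2$ needs an example.

\begin{theorem}\label{th:example}
For every $n\ge2$ and every real $k>2$, there is an instance with markup $k$ and $C^\infty$ CDFs whose equilibrium set has dimension $d$. If $n<k$, the noises can be taken identically distributed, with mean $1$ and a positive density on $\mathbb R_+$, and with equilibrium set equal to
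\begin{equation}\label{eq:polytope}
\Big\{b\in(0,\infty)^n:\ \sum_j\frac1{b_j}=n,\quad \max_jb_j\le T\min_jb_j\Big\}
\end{equation}
for some $T>1$.
\end{theorem}

The idea is to make the $n$ first-order conditions coincide. We describe a family of instances that will also serve for Theorem~\ref{th:hard}. Take parameters
\begin{equation}\label{eq:param}
1<T\le A,\quad \alpha\ge0,\quad \lambda=1-(n-1)\alpha>0,\quad v>\frac{nA^2}{\lambda},\quad \beta=\frac{A^2}{\lambda(v-A)^2},
\end{equation}
and let
\[
\bar q(t)=\frac1{v-t}+\beta\Big(\frac\lambda t-n\Big).
\]
This function is strictly convex on $(0,v)$. Its minimum is at $A$ and equals $(v-nA^2/\lambda)/(v-A)^2>0$. Write the rates in the form
\[
q(t)=\bar q(t)+\beta\psi_0(t),\qquad r_j(t)=\beta\Big(1+\frac\alpha t+\psi_j(t)\Big).
\]
Substituting in~\eqref{eq:D} gives
\begin{equation}\label{eq:identity}
\frac{D_i(b)}{\beta(v-b_i)}=c(b)+\psi_0(b_i)+\sum_{j\ne i}\frac{\psi_j(b_i/b_j)}{b_j},
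\qquad c(b)=\sum_j\frac1{b_j}-n .
\end{equation}
We call the instance \emph{centered} if $\psi_0=0$ on $[1/T,T]$ and $(1-t)\psi_j(t)\ge0$ for $j=0,\dots,n$. The inequality is required for $t\in[v/k,v)$ when $j=0$, and for $t\in[1/k,k]$ when $j\ge1$.

\begin{proof}[Proof of Theorem~\ref{th:example}]
Suppose first that $n<k$, so that $d=n-1$. Take $\alpha=0$ and $\max\{n,k/n\}<v<k$, so that $1/n<v/k<1$. Choose $1<T<A$ with $nA^2<v$, $T<k/v$ and $T^2<2$.

\emph{The competition.} Let $\chi$ be smooth and non-increasing, equal to $1$ up to $T$ and to $0$ from $A$ on. Let $\omega\ge0$ be smooth and non-increasing, and vanish exactly on $[1/T,\infty)$. On $[v/k,v)$, put
\[
q=\bar q(A)+\chi\cdot\big(\bar q-\bar q(A)\big)+\omega .
\]
This function is smooth, positive and non-increasing. It is at least $\bar q$ below $1/T$, equal to $\bar q$ on $[1/T,T]$, and at most $\bar q$ above $T$. Since $v/k>1/n$, we have $\bar q(v/k)<1/(v-v/k)$. We can therefore scale $\omega$ so that $q(v/k)=1/(v-v/k)$, which makes the markup exactly $k$. Extend $q$ to a smooth, positive, non-increasing function on $(0,\infty)$ that equals $1/t$ near $0$ and is integrable at infinity. Then $Q$ is smooth and $Q'>0$ on $[0,v]$.

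\emph{The noise.} Give all bidders a smooth, positive, non-increasing rate $r$ that equals $1/t$ near $0$, equals $\beta$ on $[1/T,T]$, is smaller than $\beta$ beyond $T$, and decays exponentially. The mean $\int_0^\infty(1-N)$ can be set to $1$ as follows. If $r$ equals $\beta$ from a point near $0$ up to $T$ and then falls quickly, the mean is as close as we wish to
\[
\int_0^T\big(1-e^{-\beta(T-t)}\big)\,dt\le\beta T^2/2<1,
\]
where $\beta<1$ because $v>2A$. If instead $r\ge\beta/2$ on a long enough interval, the mean exceeds $1$. By continuity, a convex combination of these two rates gives mean $1$.

\emph{The equilibria.} The instance is centered, and $\psi_j<0$ beyond $T$ for $j\ge1$. By Lemma~\ref{lem:centered} with $\xi=0$, every equilibrium belongs to~\eqref{eq:polytope}. Conversely, a profile in~\eqref{eq:polytope} has $\min_jb_j\le1\le\max_jb_j$. All its bids and all their ratios therefore lie in $[1/T,T]$, and every term on the right of~\eqref{eq:identity} vanishes. In the coordinates $1/b_j$, the set~\eqref{eq:polytope} is a convex polytope of dimension $n-1$.

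Suppose now that $n\ge k$. Apply the construction to $d+1=\lceil k\rceil-1$ bidders, and give the other bidders smooth log-concave noise CDFs that equal $1$ on $[1/k,\infty)$. Ratios of equilibrium bids exceed $1/k$, so these additional bidders affect nobody. Each of them has a unique best response, which is smooth in the first $d+1$ bids by the implicit function theorem. The equilibrium set is a smooth graph over the previous one, and it has dimension $d$.
\end{proof}

For $n=2$, these instances satisfy the hypotheses of~\cite{heymann}. Each point of the curve~\eqref{eq:polytope} is fixed by the best-response iterations, so Theorem~2 of that paper does not hold as stated. The step that fails, in the proof of its Theorem~1, is the claim that $r_j(b_i/b_j)/b_j$ increases with $b_j$. This requires $t\,r_j(t)$ to be non-increasing, while log-concavity gives that property only for $r_j(t)$.

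\section{Computation of the equilibrium set}

In this section, $k\ge2$ is a known integer upper bound on the markup, and $\mu=1/(k-1)$, so that~\eqref{eq:mu} still holds. An instance is \emph{$L$-regular}, for $L\ge1$, if after rescaling to $v=1$ the functions $q$ on $[1/k,1]$ and $r_j$ on $[1/k,k]$ are bounded by $L$ and are $L$-Lipschitz. A \emph{$\delta$-equilibrium} is a profile in $[v/k,v]^n$ with $|D_i(b)|\le\delta$ for all $i$. The distance between two profiles is $\max_j|\log(b_j/b'_j)|$.

Although uniqueness fails, \textbf{a bounded markup keeps the whole equilibrium set tractable}.

\begin{theorem}\label{th:algo}
Given an $L$-regular instance with markup at most $k$, and $\delta\in(0,1)$, one can compute a list of $\delta$-equilibria such that every equilibrium is within distance $\delta$ of a listed profile. The computation uses $(nkL/\delta)^{O(k)}$ arithmetic operations and evaluations of $q$, $r_j$ and $\exp$.
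\end{theorem}

We guess the $4k$ lowest bids and recover all the others by gradient steps.

\begin{proof}
Let $v=1$. Extend $q$ and the $r_j$ by constants outside $[1/k,1]$ and $[1/k,k]$ respectively. This does not change $D$ on $[1/k,1]^n$, and Lemma~\ref{lem:compare} remains valid, since its proof uses only monotonicity. We work with the logarithms $x_j$ of the bids. On the box where all bids lie in $[1/(2k),2]$, the product rule shows that each $D_i$ is $\Lambda$-Lipschitz in $x$ for the maximum norm, with $\Lambda=8nk^2L$. Put
\[
\eta=1/\Lambda,\qquad \gamma=\eta^2\mu\delta/16,\qquad s=\min\{n,4k\}.
\]

\emph{The algorithm.} Enumerate the ordered $s$-tuples of bidders, and for each tuple the values of their coordinates on a grid of mesh $\gamma$ in $[-\log k,0]$. Keep these coordinates frozen. Start every other coordinate at the value of the last frozen one, and update these free coordinates simultaneously by
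\begin{equation}\label{eq:step}
x_i\leftarrow x_i+\eta D_i(x).
\end{equation}
Perform $\lceil\frac4{\eta\mu}\log\frac2{\eta\delta}\rceil$ steps, and abandon the run if it leaves the box. Project the resulting bids on $[1/k,1]$, and list the profile if it is a $\delta$-equilibrium. The cost is as claimed.

Fix an equilibrium $b$ with $b_1\le\dots\le b_n$. Consider the run that freezes bidders $1,\dots,s$ at the grid points nearest to $\log b_1,\dots,\log b_s$. It suffices to show that this run ends within distance $\eta\delta$ of $b$, since then $|D_i|\le\Lambda\eta\delta=\delta$ after projection. This is immediate if $s=n$, so let $s=4k<n$. Lemma~\ref{lem:rows}(c,d) and~\eqref{eq:mu} give
\begin{equation}\label{eq:light}
P_{li}\le\mu/4\quad(s\le i<l),\qquad b_n\le\tfrac54\,b_s .
\end{equation}

\emph{One step with exact frozen bids.} Let $w=x-\log b$, and suppose that $w_j=0$ for $j\le s$. Set $M=\max w$, $m=-\min w$ and $W=M+m$. We denote values after one step by a superscript $+$, and we claim that
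\begin{equation}\label{eq:contract}
W\le\log2\quad\Longrightarrow\quad W^+\le(1-\eta\mu/4)\,W .
\end{equation}
Let $y_0=1$, $y_j=e^{-w_j}$ and $z_i=P_iy$. Then $z_i\in[e^{-M},e^m]$, and $z_i$ does not depend on $w_i$. Since $\eta\Lambda=1$, the right side of~\eqref{eq:step} is non-decreasing in $x_i$. To bound it from above, we may therefore raise $w_i$ to $M$ and apply Lemma~\ref{lem:compare}. By~\eqref{eq:mu}, the factor in front of $P_iy$ in that lemma is at most $1-\mu(e^M-1)$, a non-negative number. Similarly, lowering $w_l$ to $-m$ gives a factor of at least $1+\mu(1-e^{-m})$. Using $z_i,z_l\ge e^{-M}$, we obtain for all $i,l>s$
\begin{align}
w_i^+&\le M+\eta\big[z_i-1-\mu(1-e^{-M})\big],\label{eq:up}\\
-w_l^+&\le m+\eta\big[1-z_l-\mu(e^{-M}-e^{-W})\big].\label{eq:down}
\end{align}
By Lemma~\ref{lem:rows}(b) and~\eqref{eq:light},
\[
z_i-z_l\le\frac\mu4\,(e^m-e^{-M})\le\frac\mu2\,(1-e^{-W}).
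\]
Adding~\eqref{eq:up} and~\eqref{eq:down}, and using $1-e^{-W}\ge W/2$, gives $w_i^+-w_l^+\le(1-\eta\mu/4)W$.

It remains to compare a free coordinate with a frozen one, which is $0$. Inequalities~\eqref{eq:up} and~\eqref{eq:down} imply
\[
w_i^+\le M+\eta(2m-\mu M/2),\qquad -w_l^+\le m+\eta(M-\mu m/4).
\]
Both bounds are at most $(1-\eta\mu/4)W$, because $\eta\le1/4$ and $\mu\le1$. This proves~\eqref{eq:contract}.

\emph{The actual run.} Define $W$ as above from the free coordinates of the run and the exact frozen bids. By~\eqref{eq:light}, initially $W\le\log(5/4)+2\gamma<\log2$. Using grid points for the frozen bids changes each update by at most $\eta\Lambda\gamma/2=\gamma/2$. Even with a further rounding error of $\gamma/2$ per update, we get
\[
W^+\le\Big(1-\frac{\eta\mu}4\Big)W+2\gamma=\Big(1-\frac{\eta\mu}4\Big)W+\frac{\eta\mu}4\cdot\frac{\eta\delta}2 .
\]
Hence $W$ stays below $\log2$, the run stays in the box, and $W\le\eta\delta$ at the end.
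\end{proof}

By Theorem~\ref{th:example}, the list itself can be long. To obtain a meaningful lower bound, we consider a yes-or-no question. In the \emph{gap uniqueness problem}, we are given an instance as in Theorem~\ref{th:algo} and numbers $0<\delta\le\rho<1$, and we must distinguish two cases:
\begin{itemize}
\item any two $\delta$-equilibria are within distance $\rho$;
\item there are two equilibria at distance at least $4\rho$.
\end{itemize}
Theorem~\ref{th:algo} solves this problem, because its list has diameter at most $\rho$ in the first case and at least $2\rho$ in the second. Our last result is that \textbf{the exponent must grow linearly with the markup}, unless ETH fails.

\begin{theorem}\label{th:hard}
Consider instances $I$ whose rates are given explicitly as continuous piecewise rational functions, and let $|I|$ be the length of the description. Deciding whether there is more than one equilibrium is NP-hard. Under ETH, there is no computable function $f$ for which the gap uniqueness problem can be solved in time $f(k)\,(|I|L/\delta)^{o(k)}$.
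\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique}. Given a graph whose vertex set $V$ is partitioned into non-empty classes $V_1,\dots,V_n$, this problem asks for a clique with one vertex in each class. It is NP-hard, and under ETH it has no algorithm with running time $f(n)|V|^{o(n)}$ for any computable $f$; see~\cite{chkx} and~\cite[Section 14.4]{cygan}.

\emph{The instance.} Identify the vertices with distinct primes in $(X/2,X]$. By Chebyshev's estimates, this is possible with $X=|V|^{O(1)}$. For $j=1,\dots,n$, let
\[
Z_j=\{1\}\cup\big\{p/p':\ p'\in V_j,\ p\in V\setminus V_j,\text{ and either }p<p'\text{ or }\{p,p'\}\text{ is an edge}\big\}.
\]
Every ratio of two vertices lies in $J=[\frac12+\frac1{2X},\,2-\frac1X]$. In~\eqref{eq:param}, take $T=A=2$, $\alpha=\frac1{2(n-1)}$, $\lambda=\frac12$ and $v=9n$. Define
\begin{align*}
q(t)&=\bar q(\min\{t,2\})+4\beta n\max\{\tfrac12-t,0\},\\
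\psi_j(t)&=\frac\alpha4\,\operatorname{sign}(1-t)\,\min_{z\in Z_j}\big|\min\{t,2\}-z\big|\qquad(j\ge1).
\end{align*}
The rate $q$ is positive and non-increasing. Since $q(1/4)=1/(v-1/4)+2\beta$, the stand-alone bid exceeds $1/4$, and we may take $k=36n$. Each $\psi_j$ with $j\ge1$ is $\alpha/4$-Lipschitz, is bounded by $\alpha/4$ in absolute value, and is constant beyond $2$. The function $\alpha/t$ has slope at most $-\alpha/4$ on $(0,2]$. Hence each $r_j$ is positive and non-increasing. Beyond $k$, we let all rates fall linearly to zero. The instance is centered, has polynomial size, and is $L$-regular with $L=n^{O(1)}$. By~\eqref{eq:identity}, the profile $\mathbf 1=(1,\dots,1)$ is an equilibrium. Set $\rho=1/(16X)$ and $\delta=(nX)^{-C}$, for a large absolute constant $C$.

\emph{A clique gives a second equilibrium.} For vertices $p_j\in V_j$, let
\begin{equation}\label{eq:clique}
\tilde b_j=\frac1n\sum_i\frac{p_j}{p_i}\in J .
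\end{equation}
Then $c(\tilde b)=0$ and $\tilde b_i/\tilde b_j=p_i/p_j$. If the vertices form a clique, every term on the right of~\eqref{eq:identity} vanishes, so $\tilde b$ is an equilibrium. Its distance from $\mathbf 1$ is at least $\frac12\log(1+1/X)\ge4\rho$.

\emph{The converse.} Let $b$ be a $\delta$-equilibrium, with a lowest bidder $l$ and a highest bidder $h$. We write $a\approx a'$ when $|a-a'|\le n^{O(1)}\delta$, with an exponent that does not depend on $C$. For $C$ large, two fractions with denominators at most $X^2$ that satisfy $a\approx a'$ are equal.

By~\eqref{eq:D} and $\delta\le1/2$, we have $1/(v-b_i)\le n^{O(1)}$. The left side of~\eqref{eq:identity} is therefore $\approx0$ for every $i$. Lemma~\ref{lem:centered} gives $c(b)\approx0$, $\psi_j(b_l/b_j)\approx0$ and $\psi_j(b_h/b_j)\approx0$. Since $Z_j\subset J$, it follows that $b_h/b_j<2$, and that there are $s_j,t_j\in Z_j$ with
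\[
b_l/b_j\approx s_j,\qquad b_h/b_j\approx t_j,\qquad s_l=t_h=1 .
\]
The fractions $t_j/s_j$ are all $\approx b_h/b_l$, so they have a common value $\theta$. If $\theta=1$, then $c(b)\approx0$ implies $b_j\approx1$ for all $j$.

Suppose that $\theta\ne1$. From $\theta=t_l=1/s_h$, we get $\theta=p_h/p_l$ with $p_l\in V_l$ and $p_h\in V_h$. For $j\notin\{l,h\}$, at least one of $s_j,t_j$ differs from $1$, and so has a denominator $p_j\in V_j$. This prime does not occur in $\theta$, so it is the denominator of both fractions. Unique factorization then gives $s_j=p_l/p_j$. Hence $b_i/b_j\approx p_i/p_j$ for all $i,j$. Since $c(b)\approx0$, we also have $b_j\approx\tilde b_j$, with $\tilde b$ as in~\eqref{eq:clique}. In particular, $\psi_0(b_j)=0$ for all $j$.

Now consider the sum in~\eqref{eq:identity} for any bidder $i$. The terms with $p_i<p_j$ are $\approx0$, because $p_i/p_j\in Z_j$. The other terms are non-positive, so each of them is $\approx0$ as well. Thus $p_i/p_j\in Z_j$ also when $p_i>p_j$, which means that $\{p_i,p_j\}$ is an edge. The vertices $p_1,\dots,p_n$ form a clique.

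If there is no such clique, every $\delta$-equilibrium therefore has $b_j\approx1$ for all $j$, and any two of them are within distance $\rho$. The same argument with $\delta=0$ shows that $\mathbf 1$ is then the only equilibrium. Since $k=36n$ and $|I|L/\delta=|V|^{O(1)}$, both claims follow.
\end{proof}

Theorem~\ref{th:hard} concerns the equilibrium set as a whole. It gives no lower bound on the cost of finding one equilibrium.

\section{Technical lemmata}

\begin{lemma}\label{lem:rows}
Let $b$ be an equilibrium with $b_1\le\dots\le b_n$, and let $1\le i<l\le n$. Then
\begin{itemize}
\item[(a)] $P_{lj}\le P_{ij}$ for every $j\in\{0,\dots,n\}\setminus\{i\}$;
\item[(b)] $|P_iu-P_lu|\le P_{li}\,(\max u-\min u)$ for every $u\in\mathbb R^{n+1}$;
\item[(c)] $(i-1)P_{li}<1$;
\item[(d)] $b_l-b_i\le P_{li}\,(v-b_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
The rates are non-increasing and $P_{ll}=0$, so
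\[
P_{lj}\le\frac{v-b_l}{v-b_i}\,P_{ij}\qquad\text{for all }j\ne i .
\]
This implies (a). Summing over $j\ne i$ gives $1-P_{li}\le(v-b_l)/(v-b_i)$, which is (d).

The vector $P_l-P_i$ sums to zero. Its entry at $i$ is $P_{li}$, and its other entries are non-positive. Its positive and negative parts therefore both have mass $P_{li}$, which gives (b). Its entry at $l$ is $-P_{il}$, so we also have
\begin{equation}\label{eq:swap}
P_{il}\le P_{li}.
\end{equation}

For (c), let $1\le j<i$. Part (a) for the pair $j<l$, followed by~\eqref{eq:swap} for the pair $j<i$, gives $P_{li}\le P_{ji}\le P_{ij}$. Summing over $j$ yields $(i-1)P_{li}\le1-P_{i0}<1$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $b$ be an equilibrium, with rows $P_i$, and let $b'$ be any profile of positive bids. Put $y_0=1$ and $y_j=b_j/b_j'$. If bidder $i$ has $y_i=\min_{0\le j\le n}y_j$, then
\[
1+D_i(b')\le\frac{\max\{v-b_i',0\}}{v-b_i}\,P_iy .
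\]
If $y_i=\max_{0\le j\le n}y_j$, the reverse inequality holds.
\end{lemma}

\begin{proof}
If $b_i'\ge v$, both sides vanish. Otherwise, in the first case we have $b_i'\ge b_i$ and $b_i'/b_j'\ge b_i/b_j$ for all $j$. Hence
\[
q(b_i')\le q(b_i),\qquad \frac{r_j(b_i'/b_j')}{b_j'}\le y_j\,\frac{r_j(b_i/b_j)}{b_j}.
\]
Summing these inequalities and multiplying by $v-b_i'$ gives the claim. In the second case, all the inequalities are reversed.
\end{proof}

\begin{lemma}\label{lem:centered}
In a centered instance, let $b\in[v/k,v)^n$, and suppose that the quantity~\eqref{eq:identity} has absolute value at most $\xi\le1-1/T$ for every $i$. Let $l$ be a lowest and $h$ a highest bidder. Then $|c(b)|\le\xi$, and for every bidder $j$,
\[
|\psi_j(b_l/b_j)|\le2v\xi,\qquad|\psi_j(b_h/b_j)|\le2v\xi .
\]
\end{lemma}

\begin{proof}
By continuity, $\psi_j(1)=0$. Hence $\psi_j(b_l/b_j)\ge0\ge\psi_j(b_h/b_j)$ for all $j\ge1$. If $c(b)>0$, then $b_l<1$, so $\psi_0(b_l)\ge0$, and~\eqref{eq:identity} for bidder $l$ gives $c(b)\le\xi$. If $c(b)<0$, then $b_h>1$, and~\eqref{eq:identity} for bidder $h$ gives $c(b)\ge-\xi$.

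It follows that $1/b_l\ge1-\xi\ge1/T$ and $1/b_h\le1+\xi\le T$. Thus $\psi_0(b_l)\ge0\ge\psi_0(b_h)$. For each of the bidders $l$ and $h$, the terms after $c(b)$ in~\eqref{eq:identity} therefore have a common sign, and their sum has absolute value at most $2\xi$. Each term has absolute value at most $2\xi$, and the claim follows from $b_j<v$.
\end{proof}

\end{document}
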